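# Exact primal-dual gap bounds for saddle-point methods in smooth, nonsmooth and mixed cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the saddle-point form of $\min_x G(x)+\sum_j H_j(K_jx)$, where $G$ and each $H_j^*$ has its own modulus of strong convexity, possibly zero. Ergodic convergence theorems bound the primal-dual gap at any test point by a weighted sum of squared distances to the starting point. For every number of iterations, we determine which weights can be achieved. They are described by a second-order cone system and attained by an explicit algorithm. No randomized method does better, even with complete knowledge of either the functions or the operators. In the smooth case with one term, this gives the optimal constant in an inequality of Tan. For large condition numbers, its exponent is four times the original one.

## 1 Introduction

### 1.1 Context

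Many convex problems have the form $\min_x G(x)+H(Kx)$. They are often solved through the saddle function
$$\mathcal L(x;y)=G(x)+\langle Kx,y\rangle-H^*(y).$$
The overrelaxed primal-dual hybrid gradient method (oPDHG) [2, 3] does this with one product by $K$, one by $K^*$ and two proximal steps per iteration.

In the *smooth case*, $G$ and $H^*$ are strongly convex with moduli $\gamma,\delta>0$. For $\|K\|\le L$, put
$$\kappa=\frac{L^2}{\gamma\delta},\qquad \omega=\frac{\sqrt{1+4\kappa}-1}{\sqrt{1+4\kappa}+1},\qquad q=\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1}.$$
Run the oPDHG for $N$ iterations from $(x^\circ,y^\circ)$. With its best parameters, the main theorem of Tan [1, Theorems 1 and 2] states that weighted averages $\bar x,\bar y$ and the last iterate $x_N$ satisfy, for all $(x,y)$,
$$\mathcal L(\bar x;y)-\mathcal L(x;\bar y)+\frac{(1+\varepsilon)\gamma}{2}\|x-x_N\|^2\le\frac\varepsilon2\big(\gamma\|x-x^\circ\|^2+\delta\|y-y^\circ\|^2\big),\tag{1}$$
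with $\varepsilon=\omega^N/(1-\omega^N)$. The known lower bound on the gap is of order $q^{2N}$ [4], which is much smaller. When one or both moduli vanish, the optimal orders $1/N^2$ and $1/N$ are known [2, 5]. To our knowledge, the best possible constants in these gap inequalities have not been determined.

### 1.2 Contribution of this paper

We find these constants for every $N$. We allow any number of composite terms, any nonnegative moduli, and a separate weight for each variable.

1. Theorem 1 proves the gap inequality for every weight vector in an explicit convex set $\mathcal W_N$. The algorithm makes the same oracle calls per iteration as the oPDHG.
2. Theorem 3 shows that no method achieves a weight vector outside the closure of $\mathcal W_N$. It also gives the exact minimax duality gap on bounded domains.
3. In the smooth case (Theorem 2), the best constant in (1) is
$$\varepsilon_N=\frac1{\sinh^2((2N-1)h)}\sim4q^{2N-1},\qquad\text{where }\ \sqrt\kappa\,\sinh h\,\tanh((2N-1)h)=1.$$

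For $\kappa=100$ and $N=50$, the constant in (1) drops from $6.8\cdot10^{-3}$ to about $10^{-8}$. The algorithm differs from the oPDHG, and its coefficients depend on $N$, which must be chosen in advance.

### 1.3 Structure of the paper

Section 2 defines the problem and the set $\mathcal W_N$. Section 3 gives the algorithm, its analysis and explicit parameters. Section 4 proves optimality. Section 5 applies the results to the alternating direction method of multipliers (ADMM), and Section 6 discusses earlier work.

## 2 The problem and its profiles

### 2.1 Initial problem

All spaces are finite-dimensional real Hilbert spaces. A function $F$ is *$\mu$-convex* if $F-\frac\mu2\|\cdot\|^2$ is convex. We consider
$$\mathcal L(x;y)=G(x)+\sum_{j=1}^J\big(\langle K_jx,y_j\rangle-H_j^*(y_j)\big).$$
The functions are proper and lower semicontinuous. We assume that $G$ is $\gamma$-convex, $H_j^*$ is $\delta_j$-convex and $\|K_j\|\le L_j$, for given $\gamma,\delta_j\ge0$ and $L_j>0$.

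Number the blocks $x,y_1,\dots,y_J$ by $v=0,\dots,J$. Set $(F_0,\mu_0)=(G,\gamma)$, $(F_j,\mu_j)=(H_j^*,\delta_j)$ and $\mathcal D=\prod_v\operatorname{dom}F_v$. For $\bar z=(\bar x,\bar y)$ and $w=(x,y)$ in $\mathcal D$, let
$$\Phi(\bar z,w)=\mathcal L(\bar x;y)-\mathcal L(x;\bar y)=\sum_v\big(F_v(\bar z_v)-F_v(w_v)+\langle(Sw)_v,\bar z_v-w_v\rangle\big),\tag{2}$$
where $(Sw)_0=\sum_jK_j^*y_j$ and $(Sw)_j=-K_jx$. The duality gap is $\operatorname{Gap}(\bar z)=\sup_{w\in\mathcal D}\Phi(\bar z,w)$, and it is $+\infty$ for $\bar z\notin\mathcal D$.

Given a starting point $z^\circ$, we ask for which weights $\alpha\in(0,\infty)^{J+1}$ one can guarantee
$$\Phi(\bar z,w)\le\frac12\sum_v\alpha_v\|w_v-z_v^\circ\|^2\qquad\text{for all }w\in\mathcal D.\tag{3}$$

### 2.2 Profiles

Fix $N\ge1$ and put $n=2N-1$. A *node of level $k$* is a pair $(0,k)$ with $k$ even, or a pair $(j,k)$ with $j\ge1$ and $k$ odd. For quantities attached to nodes and for even $k$, we use $(j,k)$ as another name for $(0,k)$. Let $I(0)=\{1,\dots,J\}$ and $I(j)=\{j\}$.

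**Definition.** A *profile* for $\alpha$ consists of a number $r_{v,k}$ at each node of level $0,\dots,n$, and of numbers $a_{j,k}>0$ for $1\le j\le J$ and $0\le k\le n$, such that
$$1=r_{j,0}\ge r_{j,1}\ge\dots\ge r_{j,n}=0\quad\text{for each }j,\tag{P1}$$
$$\sum_{j\in I(v)}a_{j,k}\le\alpha_v+\mu_v(1-r_{v,k}^2)\quad\text{at each node }(v,k),\tag{P2}$$
$$L_j^2c_{j,k}^2\le a_{j,k-1}a_{j,k}\quad\text{for }1\le k\le n,\qquad c_{j,k}:=r_{j,k-1}-r_{j,k}.\tag{P3}$$

Note that $a_{j,k}$ may depend on $j$ for even $k$ too. Let $\mathcal W_N$ be the set of weights that have a profile. It is nonempty, convex and stable under increasing the weights. For radii $R_0,\dots,R_J>0$, define
$$\Delta_N(R)=\inf_{\alpha\in\mathcal W_N}\frac12\sum_v\alpha_vR_v^2 .$$
This is the value of a second-order cone program with $O(NJ)$ scalar unknowns.

## 3 Convergence of the algorithm

Take a profile, and increase the $a_{j,k}$ until (P2) is an equality. Extend it to the levels $-1$ and $2N$ by setting $r_{j,-1}=1$ and $r_{0,2N}=0$, with any positive $a_{j,k}$ that give equality in (P2). Then $c_{j,0}=c_{j,2N}=0$. Define
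$$p_{v,k}=r_{v,k-2}-r_{v,k},\qquad\theta_{j,k}=\frac{L_j^2c_{j,k}}{a_{j,k-1}a_{j,k}},\qquad\rho_{j,k}=c_{j,k}\theta_{j,k}\in[0,1],$$
$$\lambda_{j,k}=a_{j,k-2}+\frac{L_j^2c_{j,k-1}c_{j,k}}{a_{j,k-1}},\qquad\ell_{v,k}=\sum_{j\in I(v)}\lambda_{j,k}-\mu_vp_{v,k}(1-r_{v,k-2}).$$
Equality in (P2) and $p_{v,k}\le1$ give $\ell_{v,k}\ge\alpha_v>0$. Let $S_{j,k}=K_j^*$ for even $k$ and $S_{j,k}=-K_j$ for odd $k$.

Start from $z_{j,-1}=y_j^\circ$, $z_{j,0}=\hat z_{0,0}=x^\circ$, $m_{j,0}=0$, $s_{j,-1}=0$ and $s_{0,0}=0$. For $k=1,\dots,2N$, at each node $(v,k)$ and for $j\in I(v)$, compute
$$\left\{\begin{aligned}
t_{j,k}&=S_{j,k}\big(p_{v,k}z_{j,k-1}+(1-\rho_{j,k-1})m_{j,k-1}\big),\\
\hat z_{v,k}&=\operatorname{prox}_{(p_{v,k}/\ell_{v,k})F_v}\Big(\frac1{\ell_{v,k}}\Big[\sum_{j\in I(v)}(\lambda_{j,k}z_{j,k-2}-t_{j,k})-\mu_vp_{v,k}s_{v,k-2}\Big]\Big),\\
s_{v,k}&=s_{v,k-2}+p_{v,k}\hat z_{v,k},\\
m_{j,k}&=c_{j,k-1}(\hat z_{v,k}-z_{j,k-2}),\qquad z_{j,k}=\hat z_{v,k}+\theta_{j,k}m_{j,k}.
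\end{aligned}\right.\tag{4}$$
A proximal map with step $0$ is the identity. The outputs are $\bar x=s_{0,2N}$, $\bar y_j=s_{j,2N-1}$ and $x_N=\hat z_{0,2N}$.

**Theorem 1.** *Let $\alpha\in\mathcal W_N$. Algorithm (4) uses $N$ products with each $K_j$ and each $K_j^*$, and at most $N$ proximal steps on each function. Its output $\bar z=(\bar x,\bar y)$ lies in $\mathcal D$, and for all $w=(x,y)\in\mathcal D$,*
$$\Phi(\bar z,w)+\frac{\alpha_0+\gamma}2\|x-x_N\|^2\le\frac12\sum_v\alpha_v\|w_v-z_v^\circ\|^2.\tag{5}$$

No saddle point is assumed to exist. In contrast with the oPDHG, all variables are extrapolated, and the extrapolated points serve as proximal centres. The running sums $s$ are also fed back into the iteration, which lets the proof use strong convexity in the averaging step.

### 3.1 Proof of convergence

#### 3.1.1 Preliminaries

Fix $w\in\mathcal D$. Write $w_{j,k}=x$ for even $k$ and $w_{j,k}=y_j$ for odd $k$. Put
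$$u_{v,k}=\hat z_{v,k}-w_v,\qquad d_{j,k}=z_{j,k}-w_{j,k},\qquad\bar u_{v,k}=s_{v,k}-(1-r_{v,k})w_v.$$
Then $\bar u_{v,k}=\bar u_{v,k-2}+p_{v,k}u_{v,k}$. This sequence starts at $0$ and ends at $\bar z_v-w_v$.

Let $f_{j,k}=\lambda_{j,k}(\hat z_{j,k}-z_{j,k-2})+t_{j,k}$. The optimality condition of the proximal step reads
$$\sum_{j\in I(v)}f_{j,k}=-p_{v,k}\big(g_{v,k}+\mu_v\bar u_{v,k-2}-\mu_v(1-r_{v,k-2})u_{v,k}\big),\tag{6}$$
with $g_{v,k}\in\partial F_v(\hat z_{v,k})$. If $p_{v,k}=0$, it holds with $g_{v,k}=0$.

For each $v$, the $p_{v,k}$ are nonnegative and sum to $1$, so $\bar z\in\mathcal D$. The function $F_v-\frac{\mu_v}2\|\cdot-w_v\|^2$ is convex. When $p_{v,k}>0$, it has the subgradient $g_{v,k}-\mu_vu_{v,k}$ at $\hat z_{v,k}$. Jensen's inequality therefore gives
$$F_v(\bar z_v)-F_v(w_v)\le\sum_kp_{v,k}\langle g_{v,k}-\mu_vu_{v,k},u_{v,k}\rangle+\frac{\mu_v}2\|\bar z_v-w_v\|^2.\tag{7}$$

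#### 3.1.2 First inequality

Fix $j$ and omit it from the notation. For $0\le k\le2N$, define
$$Q_k=a_{k-1}\|d_{k-1}\|^2+2\langle S_kd_{k-1},c_ku_k+m_k\rangle+T_k,$$
$$T_k=a_k\|u_k\|^2+\frac{L^2}{a_{k-1}}\big(2c_k\langle u_k,m_k\rangle+\|m_k\|^2\big).$$

**Lemma 1.** *For $1\le k\le2N$,*
$$Q_k-Q_{k-1}\le(a_k-a_{k-2})\|u_k\|^2+2\langle u_k,f_k-p_kS_kw_{k-1}\rangle.$$

**Proof.** For $i\ge0$ we have $d_i=u_i+\theta_im_i$. Hence
$$T_i=a_i\|d_i\|^2+(1-\rho_i)\frac{L^2}{a_{i-1}}\|m_i\|^2,\qquad c_iu_i+m_i=c_id_i+(1-\rho_i)m_i.$$
Write $u=u_k$, $e=\hat z_k-z_{k-2}$ and $\sigma=1-\rho_{k-1}\ge0$. Use these identities with $i=k-1$, together with $d_{k-2}=u-e$ and $S_{k-1}=-S_k^*$. They give
$$Q_{k-1}=a_{k-2}\|u-e\|^2-2\langle u-e,S_k(c_{k-1}d_{k-1}+\sigma m_{k-1})\rangle+a_{k-1}\|d_{k-1}\|^2+\frac{\sigma L^2}{a_{k-2}}\|m_{k-1}\|^2.$$
Substituting $m_k=c_{k-1}e$ in the definition of $Q_k$ gives
$$Q_k=a_{k-1}\|d_{k-1}\|^2+2\langle c_ku+c_{k-1}e,S_kd_{k-1}\rangle+a_k\|u\|^2+2(\lambda_k-a_{k-2})\langle u,e\rangle+(1-\sigma)a_{k-2}\|e\|^2.$$
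Since $p_k=c_{k-1}+c_k$, the difference is
$$\begin{aligned}Q_k-Q_{k-1}={}&(a_k-a_{k-2})\|u\|^2+2\langle u,\lambda_ke+S_k(p_kd_{k-1}+\sigma m_{k-1})\rangle\\&-\sigma\Big(a_{k-2}\|e\|^2+2\langle e,S_km_{k-1}\rangle+\frac{L^2}{a_{k-2}}\|m_{k-1}\|^2\Big).\end{aligned}$$
The last parenthesis is nonnegative because $\|S_k\|\le L$. The vector paired with $u$ equals $f_k-p_kS_kw_{k-1}$. ∎

#### 3.1.3 End of the proof

Consider a node $(v,k)$ with $k\ge1$, and write $p=p_{v,k}$, $u=u_{v,k}$. We have
$$\sum_{j\in I(v)}(a_{j,k}-a_{j,k-2})=\mu_vp(2r_{v,k-2}-p),\qquad\|\bar u_{v,k}\|^2-\|\bar u_{v,k-2}\|^2=2p\langle\bar u_{v,k-2},u\rangle+p^2\|u\|^2.$$
Sum Lemma 1 over $j\in I(v)$ and insert (6). With these two identities, we obtain
$$2p\langle g_{v,k}+(Sw)_v-\mu_vu,u\rangle+\mu_v\big(\|\bar u_{v,k}\|^2-\|\bar u_{v,k-2}\|^2\big)\le\sum_{j\in I(v)}(Q_{j,k-1}-Q_{j,k}).$$
Now sum over all nodes of levels $1,\dots,2N$. By (2) and (7),
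$$2\Phi(\bar z,w)\le\sum_j(Q_{j,0}-Q_{j,2N}).$$
Since $c_{j,0}=0$ and $m_{j,0}=0$, we have $\sum_jQ_{j,0}=\sum_v\alpha_v\|w_v-z_v^\circ\|^2$. Since $c_{j,2N}=0$ and $\|K_j\|\le L_j$, we have $Q_{j,2N}\ge a_{j,2N}\|x_N-x\|^2$. Finally $\sum_ja_{j,2N}=\alpha_0+\gamma$, which proves (5). ∎

### 3.2 Choice of parameters

For $J=1$ we omit the index $j$. Optimal profiles can then be recognized as follows.

**Lemma 2.** *Let $J=1$. If $\alpha$ has a profile with equality in (P2) and (P3), then $\mathcal W_N$ contains no $\alpha'$ with $\alpha_0'<\alpha_0$ and $\alpha_1'<\alpha_1$.*

**Proof.** Let $A_k(t)=\alpha_v+\mu_v(1-t^2)$, where $v$ is the block of level $k$. On $[0,1]$, the function $\sqrt{A_k}$ is concave and nonincreasing.

Let $r'$ belong to a profile for $\alpha'$. Suppose that $r'_{k-1}\ge r_{k-1}$ and $r'_k\le r_k$. Then
$$L(r_{k-1}-r_k')\le L(r'_{k-1}-r'_k)<\sqrt{A_{k-1}(r_{k-1})A_k(r'_k)}.$$
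So the concave function $t\mapsto\sqrt{A_{k-1}(r_{k-1})A_k(t)}-L(r_{k-1}-t)$ is positive at $r'_k$ and at $r_{k-1}$. It is then positive at $r_k$, which contradicts equality in (P3). By induction, $r'_k>r_k$ for all $k\ge1$. This is impossible for $k=n$. ∎

#### 3.2.1 The best constant in the smooth case

**Theorem 2.** *Let $J=1$ and $\gamma,\delta>0$. Let $h>0$ solve $\sqrt\kappa\sinh h\tanh(nh)=1$, and put $\varepsilon_N=1/\sinh^2(nh)$. Then $\varepsilon_N$ is the least $\varepsilon$ such that $(\varepsilon\gamma,\varepsilon\delta)\in\mathcal W_N$. With*
$$r_k=\frac{\tanh((n-k)h)}{\tanh(nh)},$$
*Algorithm (4) satisfies (1) with $\varepsilon=\varepsilon_N$. Moreover $\varepsilon_N<4q^n/(1-q^n)^2$, and $\varepsilon_N\sim4q^n$ as $N\to\infty$.*

**Proof.** The left side of the equation for $h$ increases from $0$ to $\infty$, so $h$ is well defined. Put $\chi=\coth(nh)=\sqrt{1+\varepsilon_N}$. With equality in (P2), we get
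$$a_k=\frac{\mu_v\chi^2}{\cosh^2((n-k)h)},\qquad c_k=\frac{\chi\sinh h}{\cosh((n-k+1)h)\cosh((n-k)h)}.$$
Thus $\sqrt{a_{k-1}a_k}/c_k=\sqrt{\gamma\delta}\,\chi/\sinh h=L$. Theorem 1 and Lemma 2 now apply.

Let $h_\infty=\operatorname{arsinh}(\kappa^{-1/2})$, so that $q=e^{-2h_\infty}$. From $\sinh h=\chi\sinh h_\infty$ we get $0<h-h_\infty\le\varepsilon_N/(2\sqrt\kappa)$. The first inequality gives the bound on $\varepsilon_N$. The second then gives $n(h-h_\infty)\to0$, and the equivalence follows. ∎

For $N=1$, both $\varepsilon_1$ and $\omega/(1-\omega)$ solve $\varepsilon(1+\varepsilon)=\kappa$. So the constant of [1] is optimal for a single iteration.

#### 3.2.2 Vanishing moduli

*No strong convexity.* If $J=1$ and $\gamma=\delta=0$, a profile exists exactly when $n\sqrt{\alpha_0\alpha_1}\ge L$, and one may take $r_k=1-k/n$. Hence
$$\Delta_N(R)=\frac{LR_0R_1}{2N-1}.\tag{8}$$

*One positive modulus.* Let $J=1$ and $\gamma=0<\delta$. For $0<h<\pi/(4N)$, put $\chi=\cos h/\sin(nh)>1$ and
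$$r_k=\chi\sin((n-k)h)\quad(k\text{ odd}),\qquad r_k=\frac{\chi\sin((n-k)h)}{\cos h}\quad(k\text{ even}).$$
If $l$ is the odd one of $k-1$ and $k$, then $c_k=\tan h\,\sqrt{\chi^2-r_l^2}$. So (P2) and (P3) are equalities for
$$\alpha_0=\frac{L^2}\delta\tan^2h,\qquad\alpha_1=\delta(\chi^2-1).$$
By Lemma 2, these weights lie on the boundary of $\mathcal W_N$.

*Mixed problems.* For any $J$, use the last sequence with $h=\pi/(4N)$, so that $\chi=1$. Take $a_{j,k}=(\alpha_j+\delta_j)(1-r_k^2)$ for odd $k$, and $a_{j,k}=L_j^2\tan^2h/(\alpha_j+\delta_j)$ for even $k$. This is a profile when $\alpha_0=\tan^2h\sum_jL_j^2/(\alpha_j+\delta_j)$. Let $\alpha_j\to0$ if $\delta_j>0$, and choose $\alpha_j=L_jR_0\tan h/R_j$ otherwise. This gives the explicit estimate
$$\Delta_N(R)\le\frac{R_0^2}2\tan^2\!\Big(\frac\pi{4N}\Big)\sum_{\delta_j>0}\frac{L_j^2}{\delta_j}+R_0\tan\!\Big(\frac\pi{4N}\Big)\sum_{\delta_j=0}L_jR_j .$$
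The exact value is given by the cone program.

## 4 Optimality

A *method* performs $N$ iterations, each consisting of a dual round followed by a primal round. We use two models.

* In the **product model**, the method knows $G$ and the $H_j^*$ completely. A dual round returns one product with each $K_j$. A primal round returns one product with each $K_j^*$.
* In the **proximal model**, the method knows the $K_j$ completely. A dual round returns one proximal point of each $H_j^*$. A primal round returns one proximal point of $G$.

The arguments and step sizes of each round, and the output, may be any measurable functions of the earlier answers and of a random seed. Algorithm (4) is a method in both models.

**Theorem 3.** *Fix radii $R_v>0$ and $\eta\in(0,1)$. In either model, for every method, there are a problem and a starting point such that each $\operatorname{dom}F_v$ lies in the closed ball of centre $z_v^\circ$ and radius $R_v$, and*
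$$\mathbb P\big(\operatorname{Gap}(\bar z)\ge\Delta_N(R)-\eta\big)\ge1-\eta.$$
*Moreover, if a method satisfies (3) on every problem with at least some fixed positive probability, then $\alpha\in\overline{\mathcal W_N}$.*

Together with Theorem 1, this shows that **$\Delta_N(R)$ is the minimax duality gap** on such domains, in both models.

### 4.1 A hard quadratic problem

Let $E$ be the Euclidean space with one coordinate for each node of level $0,\dots,n$. Let $E^{(v)}$ be spanned by the nodes of block $v$, and $E_{\le k}$ by the nodes of level at most $k$. Let $\mathbf e$ be the basis vector of the node $(0,0)$.

Given numbers $b$ and $b_{j,k}$, define $B_j:E^{(0)}\to E^{(j)}$ by
$$\langle B_j\xi^{(0)},\xi^{(j)}\rangle=\sum_{k=1}^n(-1)^{k-1}b_{j,k}\,\xi_{j,k-1}\xi_{j,k}.$$
For the saddle function $\frac\gamma2\|x\|^2-b\langle\mathbf e,x\rangle+\sum_j(\langle B_jx,y_j\rangle-\frac{\delta_j}2\|y_j\|^2)$, the quantity (2) becomes
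$$\varphi(\xi,\zeta)=\sum_{(v,k)}\frac{\mu_v}2(\xi_{v,k}^2-\zeta_{v,k}^2)-b(\xi_{0,0}-\zeta_{0,0})+\sum_{j,k}b_{j,k}(\xi_{j,k-1}\zeta_{j,k}-\xi_{j,k}\zeta_{j,k-1}).$$

**Lemma 3.** *There are $b$, $(b_{j,k})$ and $\zeta\in E$ such that $\|B_j\|\le L_j$, $\|\zeta^{(v)}\|\le R_v$, and $\varphi(\xi,\zeta)\ge\Delta_N(R)$ for all $\xi\in E_{\le n-1}$.*

**Proof.** Write $\Delta=\Delta_N(R)$. Take as unknowns $\alpha>0$, real $a_{j,k}$, and real $r_{v,k}$ with $r_{0,0}=1$ and $r_{j,n}=0$. Consider the system formed by the strict version of (P2) and by
$$\sum_v\alpha_vR_v^2<2\Delta,\qquad\begin{pmatrix}a_{j,k-1}&-L_jc_{j,k}\\-L_jc_{j,k}&a_{j,k}\end{pmatrix}\succ0\quad(1\le k\le n).$$

*Step 1: the system has no solution.* We turn a solution into a profile for the same $\alpha$, which contradicts the definition of $\Delta$.

First project every $r_{v,k}$ onto $[0,1]$. This preserves (P2) and (P3). For odd $k$, we may then take $a_{j,k}=A_j(r_{j,k})$, where $A_j(t)=\alpha_j+\delta_j(1-t^2)$.

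For even $k$, put $r'_k=\min\{r_{0,l}:l\le k,\ l\text{ even}\}$ and keep $a_{j,k}$. For odd $k<n$, replace $t=r_{j,k}$ by its projection $t'$ onto $[r'_{k+1},r'_{k-1}]$, and replace $a_{j,k}$ by $A_j(t')$. Now (P1) and (P2) hold, and so does (P3) at index $n$.

It remains to check (P3) at the indices $k$ and $k+1$, for odd $k<n$. If $r'_{k+1}=r'_{k-1}$, both new differences vanish. Otherwise $r'_{k+1}=r_{0,k+1}<r'_{k-1}\le r_{0,k-1}$, and there are two cases.

* If $t\ge r_{0,k+1}$, then $A_j(t')\ge A_j(t)$ and neither difference grows in absolute value.
* If $t<r_{0,k+1}$, the second difference vanishes. The inequality $L_j(r_{0,k-1}-s)\le\sqrt{a_{j,k-1}A_j(s)}$ holds at $s=t$ and at $s=r_{0,k-1}$. By concavity it holds at $s=t'$, which settles the first difference.

*Step 2: separation.* The constraints are convex with respect to a product of half-lines and positive semidefinite cones. By the separation theorem, there are multipliers $\pi\ge0$, $\zeta_{v,k}^2$ (with $\zeta_{v,k}\ge0$) and $2\times2$ matrices $P_{j,k}\succeq0$, not all zero, such that for all values of the unknowns
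$$\begin{aligned}\pi\Big(\sum_v\alpha_vR_v^2-2\Delta\Big)&+\sum_{(v,k)}\zeta_{v,k}^2\Big(\sum_{j\in I(v)}a_{j,k}-\alpha_v-\mu_v(1-r_{v,k}^2)\Big)\\&-\sum_{j,k}\big(P^{11}_{j,k}a_{j,k-1}+P^{22}_{j,k}a_{j,k}-2L_jP^{12}_{j,k}c_{j,k}\big)\ge0.\end{aligned}$$
The coefficient of $a_{j,k}$ must vanish, and that of $\alpha_v$ must be nonnegative. With $P_{j,0}=P_{j,n+1}=0$, this means
$$\zeta_{j,k}^2=P^{22}_{j,k}+P^{11}_{j,k+1},\qquad\|\zeta^{(v)}\|^2\le\pi R_v^2.\tag{9}$$
If $\pi=0$, all multipliers vanish, so we may take $\pi=1$. Letting $\alpha\to0$ gives, for all $r$ with the prescribed boundary values,
$$\sum_{(v,k)}\frac{\mu_v}2\zeta_{v,k}^2(r_{v,k}^2-1)+\sum_{j,k}L_jP^{12}_{j,k}c_{j,k}\ge\Delta.\tag{10}$$

*Step 3: the instance.* Put $b_{j,k}=L_jP^{12}_{j,k}/(\zeta_{j,k-1}\zeta_{j,k})$. If the denominator vanishes, then $P^{12}_{j,k}=0$ by (9), and we put $b_{j,k}=0$. For the other indices, $P_{j,k}\succeq0$ gives
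$$2|b_{j,k}\xi_{j,k-1}\xi_{j,k}|\le L_j\Big(P^{11}_{j,k}\frac{\xi_{j,k-1}^2}{\zeta_{j,k-1}^2}+P^{22}_{j,k}\frac{\xi_{j,k}^2}{\zeta_{j,k}^2}\Big).$$
Summing over $k$ and using (9), we get $2|\langle B_jx,y\rangle|\le L_j(\|x\|^2+\|y\|^2)$. Hence $\|B_j\|\le L_j$.

Put $b=\gamma\zeta_{0,0}+\sum_jb_{j,1}\zeta_{j,1}$. The function $\varphi(\cdot,\zeta)$ is convex and separable. It is minimal in $\xi_{0,0}$ at $\zeta_{0,0}$, and minimal in $\xi_{v,k}$ at $0$ whenever $\zeta_{v,k}=0$. So it suffices to consider $\xi_{v,k}=r_{v,k}\zeta_{v,k}$ with $r_{0,0}=1$ and $r_{j,n}=0$. For such $\xi$, the value $\varphi(\xi,\zeta)$ is the left side of (10). ∎

### 4.2 Hiding the last level

Let $\mathcal E=E\otimes\mathbb R^d$, and fix a unit vector $e\in\mathbb R^d$. Linear maps of $E$ act on the first factor of $\mathcal E$.

Fix an orthogonal decomposition of $E$. Let $U$ act on the corresponding summands of $\mathcal E$ by independent Haar-distributed orthogonal maps. Let $\{0\}=E_0\subset\dots\subset E_{2N}$ be subspaces of $E$, each equal to the sum of its intersections with the summands.

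**Lemma 4.** *In round $i=1,\dots,2N$, let a deterministic procedure choose at most $J$ triples $(u,\Lambda,f)$, where $u\in\mathcal E$, $f\in E_i$, and $\Lambda$ is a linear map of $E$ with $\Lambda E_{i-1}\subset E_i$. For each triple, it receives $U^{-1}u$ and $U(\Lambda U^{-1}u+f\otimes e)$. At the end, it outputs at most $J+1$ vectors.*

*Then, on a suitable probability space, there is a random subspace $V\subset\mathbb R^d$ such that every output $\bar u$ satisfies*
$$U^{-1}\bar u\in E_{2N}\otimes e+E\otimes V.$$
*The orthogonal projection $\Pi_V$ onto $V$ satisfies $\mathbb E\|\Pi_Ve\|^2\le C/d$, with $C$ independent of $d$.*

**Proof.** We generate $U$ progressively. At each stage it has been revealed on a subspace $W=E_i\otimes e+E\otimes V$, starting with $i=0$ and $V=\{0\}$. Conditionally on the past, its components are independent and uniform among the orthogonal maps with the revealed restrictions.

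Let $u$ be determined by the past. Its projection onto $UW$ has a known preimage. In each summand, the preimage of the remainder is uniform on a sphere of known radius in the orthogonal complement of $W$. We generate these preimages by drawing a fresh standard Gaussian vector $g\in\mathcal E$, projecting it onto these complements, and rescaling.

Next add to $V$ the $\dim E$ components of $g$ along an orthonormal basis of $E$. The enlarged $W$ contains $U^{-1}u$, and we reveal $U$ on it.

Once all vectors of round $i$ are treated, their preimages lie in $E_{i-1}\otimes e+E\otimes V$. We then reveal $U$ on $E_i\otimes e+E\otimes V$, which determines all the answers of that round. The outputs are treated like the vectors $u$.

In the end, $V$ lies in the span of $C=(2NJ+J+1)\dim E$ independent standard Gaussian vectors. Rotation invariance of this span gives the bound. ∎

### 4.3 End of the proof

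Take the data of Lemma 3 and a number $\vartheta\in(0,1)$. In each model we build a random problem. In isometric coordinates on its domain, its saddle function is
$$\frac\gamma2\|x\|^2-b\langle\mathbf e\otimes e,x\rangle+\sum_j\Big(\vartheta\langle B_jx,y_j\rangle-\frac{\delta_j}2\|y_j\|^2\Big),\tag{11}$$
with block $v$ ranging over the ball of radius $R_v$ in $E^{(v)}\otimes\mathbb R^d$. We condition on the seed, so that the method is deterministic.

**Product model.** Use the decomposition $E=\bigoplus_vE^{(v)}$. Let $F_v$ equal $\frac{\mu_v}2\|\cdot\|^2$ on the ball above and $+\infty$ elsewhere. Give block $1$ one extra real coordinate, which $F_1$ constrains to equal a constant $M$. The starting point has this coordinate equal to $M$ and all others equal to $0$. Put
$$K_1x=\Big(-\frac bM\langle\mathbf e\otimes e,U^{-1}x\rangle,\ \vartheta UB_1U^{-1}x\Big),\qquad K_j=\vartheta UB_jU^{-1}\quad(j\ge2).$$
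For large $M$, we have $\|K_j\|\le L_j$ for all $j$.

The functions and the starting point do not depend on $U$. The maps $B_j$ and $B_j^*$ raise levels by at most one, and the term $U(\mathbf e\otimes e)$ occurs only in primal rounds. So Lemma 4 applies with $E_i=E_{\le i-2}$.

**Proximal model.** Use the decomposition of $E$ with a single summand. Put $C_j=\vartheta B_j/L_j$, so that $\|C_j\|<1$. Define isometries $\iota_v:E^{(v)}\to E$ by
$$\iota_0x=x,\qquad\iota_jy=C_j^*y+(\mathrm{Id}-C_jC_j^*)^{1/2}y.$$
Together they form an invertible block triangular map $\iota:E\to E$.

Let every block of the problem live in $\mathcal E$, with $K_j=L_j\mathrm{Id}$ and $z^\circ=0$. Let $F_v$ equal $\frac{\mu_v}2\|\cdot\|^2$ on the ball of radius $R_v$ in $U(\iota_vE^{(v)}\otimes\mathbb R^d)$, and $+\infty$ elsewhere. Subtract $b\langle U(\mathbf e\otimes e),\cdot\rangle$ from $F_0$. Since $L_j\langle\iota_0x,\iota_jy\rangle=\vartheta\langle B_jx,y\rangle$, this problem has the form (11).

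The point $\operatorname{prox}_{\tau F_v}(u)$ is obtained from $U\iota_v\iota_v^*U^{-1}u$ by adding $\tau bU(\mathbf e\otimes e)$ if $v=0$, dividing by $1+\tau\mu_v$, and truncating radially. Moreover,
$$\iota_j^*\iota_0=C_j,\qquad\iota_0^*\iota_j=C_j^*,\qquad\iota_j^*\iota_l=C_jC_l^*\quad(j\ne l,\ j,l\ge1).$$
Dual rounds have odd numbers and primal rounds have even numbers. So the projections used in round $i$ map $\iota E_{\le i-3}$ into $\iota E_{\le i-2}$. Lemma 4 applies with $E_i=\iota E_{\le i-2}$.

**Conclusion in both models.** An output outside $\mathcal D$ has infinite gap. Otherwise, write it in the coordinates of (11) as a family $(\bar z_{v,k})$ of vectors in $\mathbb R^d$. Since $2N-2=n-1$, Lemma 4 gives $\bar z_{j,n}\in V$.

Put $\xi_{v,k}=\langle\bar z_{v,k},e\rangle$. Then $\|\xi^{(v)}\|\le R_v$ and $|\xi_{j,n}|\le R_j\|\Pi_Ve\|$. Testing at the feasible point $\zeta\otimes e$ and using Lemma 3, we get
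$$\operatorname{Gap}(\bar z)\ge\varphi(\xi,\zeta)-C'(1-\vartheta)\ge\Delta_N(R)-C'\big(1-\vartheta+\|\Pi_Ve\|\big),$$
where $C'$ does not depend on $d$ or $\vartheta$. Choose $\vartheta$ close to $1$ and then $d$ large. Markov's inequality gives the first claim on average over $U$, hence for some fixed $U$.

Finally, let $\alpha\notin\overline{\mathcal W_N}$. This set is convex and stable under increasing the weights, so a nonnegative linear form strictly separates it from $\alpha$. A small perturbation makes the coefficients of the form positive. We obtain radii with $\frac12\sum_v\alpha_vR_v^2<\Delta_N(R)$. By the first claim, (3) fails on some problem with probability arbitrarily close to $1$. ∎

**Remark.** For $J=1$, the proof only needs the first call to be a dual one, because every call raises levels by at most one. Methods that begin with a primal call are handled by exchanging $x$ and $y$. So $\varepsilon_N$ and (8), which are symmetric, are optimal for any order of the $2N$ calls.

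### 4.4 The duality gap in the smooth case

Let $J=1$ and $\gamma,\delta>0$, and let $z^*=(x^*,y^*)$ be the saddle point. Write $|(x,y)|^2=\gamma\|x\|^2+\delta\|y\|^2$ and $D=|z^\circ-z^*|$.

**Corollary.** *If $\varepsilon_N<1$, the algorithm of Theorem 2 satisfies*
$$\operatorname{Gap}(\bar z)\le\frac{\varepsilon_ND^2}{2(1-\sqrt{\varepsilon_N})^2}.$$
*If a method guarantees $\operatorname{Gap}(\bar z)\le cD^2$, then $c\ge\frac{\varepsilon_N}2(\sqrt{1+\varepsilon_N}+\sqrt{\varepsilon_N})^{-2}$. Hence the best constant $c$ is $(2+o(1))q^{2N-1}$.*

**Proof.** Let $\Gamma=\operatorname{Gap}(\bar z)$, attained at $\tilde w$. Strong concavity gives $2\Phi(\bar z,w)+|w-\tilde w|^2\le2\Gamma$. Since $\Phi(\bar z,z^*)\ge0$, we have $|\tilde w-z^*|\le\sqrt{2\Gamma}$.

Inequality (1) at $\tilde w$ now gives $\sqrt{2\Gamma}\le\sqrt{\varepsilon_N}(D+\sqrt{2\Gamma})$, which is the upper bound.

For the lower bound, let $0<\varepsilon<\varepsilon_N$. By Lemma 2 and Theorem 3, on some problem and with positive probability, some $w$ satisfies $2\Phi(\bar z,w)>\varepsilon|w-z^\circ|^2$. Then
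$$2\Gamma>\varepsilon|w-z^\circ|^2+|w-\tilde w|^2\ge\frac\varepsilon{1+\varepsilon}|\tilde w-z^\circ|^2.$$
Hence $D<\sqrt{2\Gamma}\,(1+\sqrt{1+1/\varepsilon})$. Let $\varepsilon\to\varepsilon_N$. ∎

## 5 Application: a variant of the ADMM

Consider $f(x)=G(x)+H(Ax)$ in the smooth case, with $\|A\|\le L_A$. The function $G_A(\xi)=\min_{Ax=\xi}G(x)$ is $\tilde\gamma$-convex for $\tilde\gamma=\gamma/L_A^2$ [1, Section 2]. Following [1], we apply our algorithm to $G_A$, $H^*$ and $K=\mathrm{Id}$. We start from $(Ax^\circ,y^\circ)$ and use Theorem 2 with $\kappa=L_A^2/(\gamma\delta)$.

Each primal step is then an ADMM subproblem. It returns $A\hat x_k$, where $\hat x_k$ minimizes a function of the form $G+\frac1{2\tau}\|A\cdot-u\|^2$. Put $\bar x=\sum_kp_{0,k}\hat x_k$.

We have $A^*g_{0,k}\in\partial G(\hat x_k)$, and $G-\frac{\tilde\gamma}2\|A\cdot-Ax\|^2$ is convex. So for the test point $w_0=Ax$, inequality (7) holds with $G(\bar x)-G(x)$ on its left side. Therefore (1) holds with the same substitution.

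Test at $x=x^*$ and $y=\nabla H(A\bar x)$. Strong concavity in $y$ gives $\frac\delta2\|y-y^*\|^2\le f(\bar x)-f(x^*)$. As in the Corollary, we obtain for $\varepsilon_N<1$
$$\frac\gamma2\|\bar x-x^*\|^2\le f(\bar x)-f(x^*)\le\frac{\varepsilon_N}{2(1-\sqrt{\varepsilon_N})^2}\big(\tilde\gamma\|A(x^\circ-x^*)\|^2+\delta\|y^\circ-y^*\|^2\big).$$
The accelerated ADMM of [1] has the rate $\omega^N$ for the objective error. This variant has the rate $q^{2N}$.

## 6 Relations to other methods

### 6.1 Primal-dual methods

Besides (1), Tan [1] proves the rate $q^N$ for squared distances. For large $\kappa$, the factors $\omega$, $q$ and $q^2$ behave like $e^{-1/\sqrt\kappa}$, $e^{-2/\sqrt\kappa}$ and $e^{-4/\sqrt\kappa}$.

Energies with a bilinear cross term come from Chambolle and Pock [2, 3]. In [3] they also show that relaxation gains a factor of up to two in the $O(1/N)$ bound. Mixed rates under partial strong convexity appear in [18]. Tight numerical bounds for the oPDHG itself are computed in [13].

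### 6.2 Relaxed resolvents

Extrapolating every proximal step is the idea of Peaceman–Rachford splitting, and of its variants with two step sizes [11]. Building on [10], the papers [8] and [9, Proposition 10] obtain the contraction factor $q$ when $K=\mathrm{Id}$. The lifting of [12] connects such schemes with the oPDHG. We therefore do not claim the rate $q^{2N}$ for squared distances as new. These contraction results do not provide (3), its exact weights, or the cases with vanishing moduli and several terms.

### 6.3 Optimal forward-backward methods

Applied to $G+H\circ K$, Prox-ITEM [6] reduces the squared distance at the rate $(1-1/\sqrt{1+\kappa})^{2N}$, which is slower than $q^{2N}$. For $\gamma=0$, the bound of OptISTA [7] has a coefficient equivalent to $L^2/(\delta N^2)$. The corresponding coefficient $\alpha_0/2$ in Section 3.2.2, for $\alpha_1\to0$, is equivalent to $\frac{\pi^2}{32}L^2/(\delta N^2)$. Those methods are optimal for a weaker oracle, which returns only gradients of $H\circ K$.

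### 6.4 Lower bounds

Chain-structured quadratic problems give the lower bounds of [4, 5], which concern deterministic methods and do not have sharp constants. Obtaining an exact hard instance from a convex program follows the performance estimation approach, as in [14]. Coefficients that depend on the horizon also occur in the optimal gradient methods of [7, 15]. Lemma 4 adapts the Krylov simulation arguments of Chewi et al. [16] and Shamir [17].

## 7 Conclusion

The weights achievable in the gap inequality (3) after $N$ iterations are, up to closure, those that admit a profile. One algorithm attains them, and it is optimal both for products and for proximal steps. In the smooth case, the constant $\omega^N/(1-\omega^N)$ of [1] is replaced by its optimal value $\varepsilon_N\sim4q^{2N-1}$. We leave open the best constants for methods that do not know $N$ in advance.

## References

[1] P. Tan, Acceleration of saddle-point methods in smooth cases, arXiv:1612.04141.

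[2] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011).

[3] A. Chambolle, T. Pock, On the ergodic convergence rates of a first-order primal-dual algorithm, *Math. Program.* 159 (2016).

[4] J. Zhang, M. Hong, S. Zhang, On lower iteration complexity bounds for the convex concave saddle point problems, arXiv:1912.07481.

[5] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185 (2021).

[6] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor, An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit, arXiv:2605.22929.

[7] U. Jang, S. Das Gupta, E. K. Ryu, Computer-assisted design of accelerated composite optimization methods: OptISTA, arXiv:2305.15704.

[8] L. Briceño-Arias, F. Roldán, Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting, arXiv:2601.12190.

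[9] L. Briceño-Arias, F. Roldán, A. Taylor, Douglas–Rachford algorithm with relaxed resolvents, arXiv:2611.21377.

[10] P. Giselsson, S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM, arXiv:1410.8479.

[11] M. N. Dao, H. M. Phan, Adaptive Douglas–Rachford splitting algorithm for the sum of two operators, *SIAM J. Optim.* 29 (2019).

[12] D. O'Connor, L. Vandenberghe, On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting, *Math. Program.* 179 (2020).

[13] N. Bousselmi, J. M. Hendrickx, F. Glineur, Interpolation conditions for linear operators and applications to performance estimation problems, arXiv:2302.08781.

[14] Y. Drori, A. Taylor, On the oracle complexity of smooth strongly convex minimization, *J. Complexity* 68 (2022).

[15] H. Kim, E. K. Ryu, S. Das Gupta, A domain-specific harness for end-to-end automation of optimization research, arXiv:2608.07407.

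[16] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, Query lower bounds for log-concave sampling, arXiv:2304.02599.

[17] O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874.

[18] T. Valkonen, T. Pock, Acceleration of the PDHGM on partially strongly convex functions, *J. Math. Imaging Vision* 59 (2017).
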